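# Elimination of inequality constraints preserving convexity and differentiability, given a Slater point

Claude

*Autonomous unpublished manuscript*

**Abstract** A solvable convex program in $n$ variables is studied, one strictly feasible point being given. Turgeman and Guessab showed that its optimal value is the unconstrained minimum of a function containing no penalty coefficient. Their function is in general neither convex nor differentiable. It is proved here that such a function can be chosen convex. It is then also continuously differentiable if the data are, and it has a Lipschitz gradient if the data do. The active constraint gradients may be linearly dependent, and no curvature bound enters the construction. A companion function with the same regularity has exactly the solutions of the program as its minimizers. Its value at $x$ is obtained from a separable convex subproblem, which uses the data only at the given point and on the $n$ coordinate lines through $x$. These lines cannot be replaced by finitely many prescribed points depending continuously on $x$, even if all derivatives are available there.

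**Key words** convex constrained optimization, Slater's hypothesis, differentiable exact penalty function, envelope function, yield design

## 1 Introduction

This paper deals with the program

$$\mu^*=\min f(x),\qquad g_i(x)\le 0\quad(i=1,\dots,m),\tag{1}$$

whose data $f,g_1,\dots,g_m$ are finite convex functions on $\mathbb R^n$. Its feasible set is denoted by $G$ and its solution set by $S$.

Suppose that $S$ is nonempty and that a point $\tilde x$ with $\hat g(\tilde x):=\max_i g_i(\tilde x)<0$ is known. Turgeman and Guessab (2001) introduced

$$H(x)=\frac{f(\tilde x)\,\|g^+(x)\|-\hat g(\tilde x)f(x)}{\|g^+(x)\|-\hat g(\tilde x)},\qquad \overline H=\max(H,f),\tag{2}$$

where $g^+$ is the componentwise positive part of $g$. They proved that $\overline H$ has global minimum $\mu^*$ and no local minimum of greater value. The constraints are thus removed without a penalty coefficient, but convexity and smoothness are lost. For $f(x)=-x$, $g_1(x)=x-1$ and $\tilde x=0$, one finds $\overline H(x)=-\min(x,1)$, which has a kink at the solution and is minimized by every infeasible point. With $g_1(x)=2\max(x-\tfrac12,0)-1$ instead, $\overline H(x)=-x/(2x-1)$ is strictly concave for $x>1$.

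Several families of reformulations retain one of the two properties. The radial transformations of Renegar (2016) and Grimmer (2024) start from a strictly feasible point and give a convex problem without a penalty coefficient, which is in general nonsmooth. Differentiable exact penalty functions (Di Pillo and Grippo 1985; Lucidi 1992; Estrin *et al.* 2020) need a sufficiently large coefficient, second derivatives of the data and a linear independence assumption, and they are in general nonconvex. Smooth merit functions for complementarity conditions (Geiger and Kanzow 1996) are in general nonconvex as well.

Both properties are obtained when stronger operations or special structure are available. The envelope of Moreau (1965),

$$e(x)=\min_{y\in G}\Big\{f(y)+\tfrac12\|y-x\|^2\Big\},\tag{3}$$

is convex, smooth and exact, but each of its values is a program with all the constraints of (1). The forward–backward envelope needs the projection onto $G$ and a step adapted to the curvature of $f$, and its convexity is guaranteed when $f$ is quadratic (Stella *et al.* 2017; Giselsson and Fält 2018). For conic programs, smooth convex primal–dual residuals can be formed when projections onto the cones are available (Lan *et al.* 2011).

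The main result of this paper (Propositions 1 and 2) keeps the hypotheses of Turgeman and Guessab. It provides two finite convex functions $V$ and $W$ on $\mathbb R^n$, with no constant to adjust, such that:

- the minimum of $V$ is $\mu^*$, and its minimizers are the solutions dilated about $\tilde x$ by the factor $1+f(\tilde x)-\mu^*$;
- the minimizers of $W$ are exactly the solutions, and $\mu^*=1+f(\tilde x)-\exp(-\min W)$;
- both are continuously differentiable if the data are, and both have Lipschitz gradients if the data do.

Apart from the values at $\tilde x$, the number $W(x)$ involves only the restrictions of the data to the $n$ coordinate lines through $x$. For $V$ there is one further search along a ray. No earlier construction with these properties is known to the author.

Unlike (2), these functions require an inner minimization. Section 3 reduces it by duality to problems in one variable. It also shows that no formula using the data near finitely many prescribed points, moving continuously with $x$, has the properties of $W$. For data with Lipschitz gradients, and given a bound on the distance from $x$ to $S$, polynomially many prescribed points determine $W(x)$ approximately, whereas (3) needs exponentially many. Section 4 applies the construction to the usual exterior penalty function, and Section 5 to yield design.

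Several ingredients are borrowed. The contraction of an infeasible point towards $\tilde x$ is that of Turgeman and Guessab. Separable majorants obtained from Jensen's inequality were used by De Pierro (1995), and the dual treatment of separable subproblems is familiar in structural optimization (Svanberg 1987). Huyer and Neumaier (2003) treat a smoothing parameter as a variable. Perspective functions are a standard tool for such reformulations (Aravkin *et al.* 2018). The new step is to tie the smoothing parameter to the step of the separable majorant, so that the whole expression stays jointly convex and its partial minimum becomes differentiable.

## 2 Elimination of the constraints by convex differentiable functions

The hypotheses are:

A1: the solution set $S$ is nonempty;

A2: a point $\tilde x$ is given with $g_i(\tilde x)<0$ for all $i$.

The origin is moved to $\tilde x$. Norms are Euclidean, vector inequalities are componentwise, and $e_1,\dots,e_n$ is the canonical basis of $\mathbb R^n$. The data are collected in $c=(c_0,\dots,c_m)$, with

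$$c_0=f-f(0)-1,\qquad c_i=\frac{g_i}{|g_i(0)|}\quad(i=1,\dots,m).\tag{4}$$

Every component of $c(0)$ equals $-1$. Put $a=(1,0,\dots,0)\in\mathbb R^{m+1}$ and $s^*=1+f(0)-\mu^*\ge1$. The number $s^*$ is used only in the analysis.

For a convex function $h$ and $x,t\in\mathbb R^n$, define

$$\bar h(x,t)=\frac1n\sum_{k=1}^n h(x+t_ke_k),\qquad \varepsilon(t)=\frac{\|t\|^2}{2n}.\tag{5}$$

The function $\bar h$ is jointly convex. The points $x+t_ke_k$ have barycentre $x+t/n$, so

$$\bar h(x,0)=h(x),\qquad \bar h(x,t)\ge h(x+t/n).\tag{6}$$

For a vector $v$ and $\varepsilon\ge0$, let

$$N(v,\varepsilon)=\varepsilon+\sqrt{\|v^+\|^2+\varepsilon^2}.\tag{7}$$

This function is convex, nondecreasing in each argument, and continuously differentiable where $\varepsilon>0$. It satisfies

$$N(v,\varepsilon)\ge\varepsilon+\|v^+\|,\qquad |N(v,\varepsilon)-N(v',\varepsilon')|\le\|v-v'\|+2|\varepsilon-\varepsilon'|.\tag{8}$$

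The two functions are built from one residual $R$:

$$R(x,s)=\min_{t\in\mathbb R^n}N\big(\bar c(x,t)+sa,\ \varepsilon(t)\big),\tag{9}$$

$$W(x)=\min_{s>0}\,\{R(x,s)-\ln s\},\tag{10}$$

$$V(x)=1+f(0)+\min_{s\ge1}\ s\,[R(x/s,s)-1].\tag{11}$$

The expression minimized in (9) is convex in $(x,t,s)$, nondecreasing in $s$, and at least $\varepsilon(t)$. Its minimum is therefore attained. The function $R$ is finite, nonnegative, convex (hence continuous) and nondecreasing in $s$. It vanishes if and only if $c(x)+sa\le0$. In particular,

$$R(x^*,s^*)=0\qquad\text{for all }x^*\in S.\tag{12}$$

Let $s>0$ and let $t$ attain the minimum in (9). Set

$$y=x+t/n,\qquad b=\|(c(y)+sa)^+\|,\qquad z=\frac{y}{1+b}.\tag{13}$$

By (6) and (8),

$$R(x,s)\ge\varepsilon(t)+b.\tag{14}$$

Convexity and $c_i(0)=-1$ give

$$c_i(z)\le\frac{c_i(y)-b}{1+b}\le-\frac{s\,a_i}{1+b}\qquad(i=0,\dots,m).$$

Hence

$$z\in G,\qquad \frac{s}{1+b}\le 1+f(0)-f(z)\le s^*.\tag{15}$$

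It follows that $R(x,s)\ge\max(0,\,s/s^*-1)$. The expression in (10) thus tends to $+\infty$ as $s\to0$ or $s\to\infty$, and the expression in (11) does so as $s\to\infty$. Both minima are attained and finite.

The function $W$ is a partial minimum of a convex function, so it is convex. The perspective $(x,\tau,s)\mapsto sR(x/s,\tau/s)$ is convex for $s>0$ and nondecreasing in $\tau$. Substituting $\tau=s^2$ shows that $sR(x/s,s)$ is convex in $(x,s)$. Therefore $V$ is convex too.

Take $s$ optimal in (10). Using (14), (15) and $-\ln(1-r)\ge r$ for $r<1$, we obtain

$$W(x)+\ln s^*\ \ge\ \varepsilon(t)+\big[b-\ln(1+b)\big]+\frac{f(z)-\mu^*}{s^*}.\tag{16}$$

The three terms on the right are nonnegative. If they all vanish, then $t=0$, $b=0$ and $x=z\in S$. Conversely, (12) gives $W\le-\ln s^*$ on $S$.

Now take $s$ optimal in (11), and form $t,y,b,z$ for the pair $(x/s,s)$. Since $b-1=(b^2-1)/(1+b)$, relations (14) and (15) give

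$$V(x)\ \ge\ f(z)+s\Big[\varepsilon(t)+\frac{b^2}{1+b}\Big]\ \ge\ \mu^*.\tag{17}$$

If $V(x)=\mu^*$, then $t=0$, $b=0$ and $x/s=z\in S$. In that case $R(x/s,s)=0$, and (11) forces $s=s^*$. Conversely, (12) gives $V(s^*x^*)\le\mu^*$ for $x^*\in S$. This proves the following.

**Proposition 1.** *Under A1 and A2, the functions $V$ and $W$ are finite and convex on $\mathbb R^n$, and*

$$\min V=\mu^*,\quad \operatorname{argmin}V=s^*S,\qquad \min W=-\ln s^*,\quad \operatorname{argmin}W=S.$$

*For every $x$, the inner minimizers yield a feasible point $z$ satisfying (16) in the case of $W$, and (17) in the case of $V$.*

No smoothness has been assumed so far. The next proposition shows that the kink of $N$ at $\varepsilon=0$ disappears in the inner minimization.

**Proposition 2.** *Assume A1 and A2.*

*(i) If the data are continuously differentiable, so are $V$ and $W$.*

*(ii) Suppose moreover that $\nabla c_i$ is $L_i$-Lipschitz on $\mathbb R^n$ for $i=0,\dots,m$. Let $\kappa\ge(1+\sum_iL_i^2)^{1/2}$. Then $\nabla V$ and $\nabla W$ are Lipschitz with constant $\Lambda=6n\kappa^2$.*

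*Proof.* The idea is to vary $x$ while holding the barycentre $y$ fixed. The symmetric matrices $A_k=n\,e_ke_k^{T}-I$ satisfy

$$\sum_kA_k=0,\qquad \frac1n\sum_kA_k^2=(n-1)I.\tag{18}$$

For fixed $y$ and $s$, define

$$u(d)=\frac1n\sum_kc(y+A_kd)+sa,\qquad U(d)=N\Big(u(d),\ \frac n2\|d\|^2\Big).$$

If $d=y-x$ and $t=nd$, then $x+t_ke_k=y+A_kd$ and $\varepsilon(t)=n\|d\|^2/2$. Consequently

$$R(x,s)\le U(y-x)\qquad\text{for all }x,\tag{19}$$

with equality when $t=n(y-x)$ is optimal in (9).

(i) At $d\ne0$, the function $U$ is differentiable by the chain rule. By the first identity in (18), the Jacobian of $u$ vanishes at $0$. Hence (8) gives

$$|U(d)-U(0)|\le\|u(d)-u(0)\|+n\|d\|^2=o(\|d\|).$$

Thus $U$ is differentiable everywhere, with $\nabla U(0)=0$.

Fix $x^0$. For each of $W$ and $V$, choose $s$ and $y$ from its inner minimizers at $x^0$. By (19),

$$W(x)\le U(y-x)-\ln s,\qquad V(x)\le1+f(0)+s\,[U(y-x/s)-1],\tag{20}$$

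with equality at $x=x^0$. When a differentiable majorant touches a finite convex function, every subgradient at the point of contact equals the gradient of the majorant. So $V$ and $W$ have a single subgradient at each point. A finite convex function with this property is continuously differentiable (Rockafellar 1970, Theorems 25.1 and 25.5).

(ii) For any unit vector $h$, the Cauchy–Schwarz inequality and (18) give

$$h\cdot[\nabla u_i(d)-\nabla u_i(d')]\le\frac{L_i}{n}\sum_k\|A_kh\|\,\|A_k(d-d')\|\le(n-1)L_i\|d-d'\|.$$

Let $J(d)$ be the Jacobian of $d\mapsto(u(d),\,n\|d\|^2/2)$. It follows that

$$J(0)=0,\qquad\|J(d)-J(d')\|\le n\kappa\|d-d'\|.\tag{21}$$

Put $w(d)=(u(d)^+,\,n\|d\|^2/2)$ and, for $d\neq0$, $\omega(d)=w(d)/\|w(d)\|$. Then

$$\nabla U(d)=nd+J(d)^T\omega(d).$$

Let $0<\|d'\|\le\|d\|$. By (21), the map $w$ is Lipschitz with constant $n\kappa\|d\|$ on the ball of radius $\|d\|$ about $0$. Since $\|w(d)\|\ge n\|d\|^2/2$,

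$$\|\omega(d)-\omega(d')\|\le\frac{2\|w(d)-w(d')\|}{\|w(d)\|}\le\frac{4\kappa\|d-d'\|}{\|d\|}.$$

Together with $\|J(d')\|\le n\kappa\|d\|$, this gives

$$\|\nabla U(d)-\nabla U(d')\|\le(n+n\kappa+4n\kappa^2)\|d-d'\|\le\Lambda\|d-d'\|.$$

For $d'=0$ the same bound follows directly from (21).

Both majorants in (20) therefore have $\Lambda$-Lipschitz gradients, since $s\ge1$ in the second. Hence, for $F=V$ or $W$ and for all $x,x^0$,

$$F(x)\le F(x^0)+\nabla F(x^0)\cdot(x-x^0)+\frac\Lambda2\|x-x^0\|^2.\tag{22}$$

For a differentiable convex function, (22) is equivalent to $\nabla F$ being $\Lambda$-Lipschitz (Nesterov 2004, Theorem 2.1.5). ∎

Three consequences may be noted.

First, the function $1+f(0)-e^{-W}$ is an increasing transform of $W$, not necessarily convex. Its minimum is $\mu^*$, and its local minimizers are exactly the points of $S$. For continuously differentiable data it is continuously differentiable and has no other stationary point.

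Second, smoothness is not obtained by flattening the minimum. Suppose that on each bounded subset of $G$ the difference $f-\mu^*$ is at least a positive multiple of $\operatorname{dist}(\cdot,S)^2$. Then the same holds for $W-\min W$ on each bounded subset of $\mathbb R^n$. Indeed, (16) keeps $t$, $b$ and $z$ bounded there, and it remains to combine (16) with

$$b-\ln(1+b)\ge\frac{b^2}{2(1+b)},\qquad \operatorname{dist}(x,S)\le\frac{\|t\|}n+b\|z\|+\operatorname{dist}(z,S).$$

Third, methods for smooth unconstrained convex minimization apply without change. Under Proposition 2(ii), the accelerated gradient method with step $1/\Lambda$ satisfies

$$W(x_j)-\min W\le\frac{2\Lambda\operatorname{dist}(x_0,S)^2}{(j+1)^2}$$

(Beck and Teboulle 2009, Theorem 4.4). By (16), the associated feasible points have objective error at most $s^*$ times this bound. This counts exact gradient evaluations of $W$, and no gain in total work over methods designed for (1) is claimed.

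## 3 Evaluation of the functions

Let $\mathcal B=\{p\in\mathbb R^{m+1}:p\ge0,\ \|p\|\le1\}$ and $\nu(p)=1+\sqrt{1-\|p\|^2}$. The Cauchy–Schwarz inequality gives

$$N(v,\varepsilon)=\max_{p\in\mathcal B}\{p\cdot v+\nu(p)\,\varepsilon\}.$$

Insert this in (9) and (10). The resulting functions are continuous, convex in the minimization variables, and concave in $p$ on the compact convex set $\mathcal B$. By the minimax theorem (Sion 1958), minimization and maximization may be exchanged. The minimum over $t$ then separates and equals

$$E(x,p)=\frac1n\sum_{k=1}^n\ \min_{\tau\in\mathbb R}\Big\{p\cdot c(x+\tau e_k)+\frac{\nu(p)}2\tau^2\Big\}.\tag{23}$$

Each of these scalar problems is strongly convex, and $E$ is convex in $x$ and concave in $p$. The infimum of $p_0s-\ln s$ over $s>0$ is $1+\ln p_0$, or $-\infty$ if $p_0=0$.

**Proposition 3.** *Under A1 and A2,*

$$R(x,s)=\max_{p\in\mathcal B}\{p_0s+E(x,p)\},\qquad W(x)=\max_{p\in\mathcal B,\ p_0>0}\{1+\ln p_0+E(x,p)\}.\tag{24}$$

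*Suppose that the data are continuously differentiable. Let $p$ be any maximizer for $W(x)$, and let $\tau_1,\dots,\tau_n$ be the corresponding minimizers in (23). Then*

$$\nabla W(x)=\frac1n\sum_{k=1}^n\sum_{i=0}^mp_i\nabla c_i(x+\tau_ke_k).\tag{25}$$

*Proof.* Only (25) remains to be shown. The convex function $1+\ln p_0+E(\cdot,p)$ lies below $W$ and touches it at $x$. Any of its subgradients at $x$ therefore equals $\nabla W(x)$. Freezing the $\tau_k$ in (23) gives a differentiable majorant of this function which also touches it at $x$. The gradient of that majorant is the right side of (25). ∎

It is natural to ask whether a formula as local as (2) could be convex, differentiable and exact. The answer is negative, even when several points and derivatives of every order are allowed.

**Proposition 4.** *Let $n,m\ge1$, and let $\xi_1,\dots,\xi_M:\mathbb R^n\to\mathbb R^n$ be fixed continuous maps. Consider the problems (1) with $C^\infty$ data that satisfy A1 and A2 with $\tilde x=0$. No rule assigns to each of them a function $F$ on $\mathbb R^n$ such that:*

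*(a) $F$ is convex and differentiable, and $\operatorname{argmin}F=S$;*

*(b) $F(x)$ is the same for two problems whose data agree near $\xi_1(x),\dots,\xi_M(x)$.*

*Proof.* Suppose that such a rule exists. Use $f=-x_1+\sum_{k\ge2}x_k^2$, let $g_1$ depend on $x_1$ only, and put $g_i=-1$ for $i\ge2$. Restrict $F$ and the $\xi_j$ to the first axis and keep the first component of each $\xi_j$. This reduces the proof to $n=m=1$ and $f(x)=-x$.

*Localization.* The closed sets $\{x:\xi_j(x)=x\}$ have nowhere dense boundaries. Choose $x_0>0$ on none of these boundaries. For small $r\in(0,x_0/2)$, each $\xi_j$ is either the identity on $I_0=[x_0-2r,x_0+2r]$ or maps $I_0$ into its complement. Put

$$\ell(x)=x_0(x-x_0),\qquad \gamma(x)=\ell(x)+(x-x_0)^2-r^2.$$

Call $\varphi$ admissible if it is convex, of class $C^\infty$, and satisfies $|\varphi(x)-\ell(x)|\le r(r+|x-x_0|)/4$ for all $x$. Fix a convex $C^\infty$ function $\theta$ with $\theta(\tau)=\tau^+$ for $|\tau|\ge r^2/4$, and take

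$$g_1=\gamma+\theta(\varphi-\gamma).$$

As $0\le\theta'\le1$, this expression is convex and nondecreasing in the pair $(\varphi,\gamma)$, so $g_1$ is convex. It equals $\varphi$ on $I=(x_0-r/2,x_0+r/2)$ and $\gamma$ outside $I_0$. Since $\gamma(0)=-r^2$ and $\gamma\to+\infty$ at infinity, A1 and A2 hold. By (b), for $x\in I$ the value $F(x)$ depends only on $\varphi$ near $x$.

*Joining two affine constraints.* Let $\alpha=x_0$ and $\beta=x_0+r/8$. For $u,v$ in a sufficiently small open interval $I'\subset I$ about $x_0$, the functions $\alpha(x-u)$ and $\beta(x-v)$ are admissible and cross at

$$X=\frac{\beta v-\alpha u}{\beta-\alpha}\in I.$$

Their maximum also becomes admissible when its corner is rounded in a small enough neighbourhood of $X$.

Let $F_u$ and $\tilde F_v$ be the functions assigned to the two affine choices. Their unique minimizers are $u$ and $v$. Take $x<X<x'$ in $I$, and round the corner strictly between $x$ and $x'$. The function assigned to this choice is convex, and agrees with $F_u$ near $x$ and with $\tilde F_v$ near $x'$. Hence

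$$F_u'(x)\le\frac{\tilde F_v(x')-F_u(x)}{x'-x}\le\tilde F_v'(x').$$

Letting $x,x'\to X$ gives $F_u(X)=\tilde F_v(X)$ and $F_u'(X)\le\tilde F_v'(X)$.

Denote the common value by $\Phi(u,v)$. Its two expressions show that $\Phi$ is convex and differentiable in each variable separately, with

$$\frac1\alpha\,\partial_u\Phi+\frac1\beta\,\partial_v\Phi=\frac{F_u'(X)-\tilde F_v'(X)}{\beta-\alpha}\le0.\tag{26}$$

If differentiable convex functions converge pointwise on an open interval to a differentiable function, their derivatives converge locally uniformly (Rockafellar 1970, Theorem 25.7). Applied in each variable, this shows that both partial derivatives are jointly continuous. So $\Phi$ is of class $C^1$ on $I'\times I'$.

*Contradiction.* If $u=v$, then $X=u$ and both partial derivatives vanish. Thus $\Phi(u,u)$ is a constant $C$. If $v\ne u$, then $X\ne u$ and $\Phi(u,v)=F_u(X)>F_u(u)=C$. But (26) gives $\Phi(x_0+\tau/\alpha,\,x_0+\tau/\beta)\le C$ for small $\tau>0$, and this point is off the diagonal. ∎

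Prescribed points do suffice for an approximate value of $W$. Counting them quantifies the difference between $W$ and the Moreau envelope (3).

**Proposition 5.** *Fix $x$, $\kappa\geq1$, $\delta>0$ and $\eta>0$. Consider the problems that satisfy the hypotheses of Proposition 2(ii) with this $\kappa$ and have $\operatorname{dist}(x,S)\le\delta$.*

*(i) There is a set of at most $\sqrt3\,n^2\kappa^{3/2}\delta\,\eta^{-1/2}+2n+1$ points, independent of the problem, at which the values of the data determine $W(x)$ to within $\eta$.*

*(ii) Let $x=0$, $\kappa=\sqrt5$, $\delta=1$ and $\eta<1/64$. Any set of points independent of the problem that determines $e(0)$ to within $\eta$ has at least $(64\eta)^{-n/2}$ elements. This remains true if derivatives at these points are supplied.*

*Proof.* (i) By (16) and (22), the optimal $t$ satisfies $\varepsilon(t)\le\Lambda\delta^2/2$. The joint minimization in (9)–(10) may therefore be restricted to $|t_k|\le T:=\sqrt6\,n\kappa\delta$.

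Divide $[-T,T]$ into $\lceil2T\sqrt{\kappa/(8\eta)}\,\rceil$ equal intervals, of length $h\le\sqrt{8\eta/\kappa}$. Replace each function $\tau\mapsto c_i(x+\tau e_k)$ by its piecewise linear interpolant, with error at most $L_ih^2/8$. The vector $\bar c$ changes by at most $\kappa h^2/8\le\eta$ in norm, so by (8) the minimum changes by at most $\eta$. Counting the nodes and the origin gives the bound.

(ii) We use the classical device of a hidden bump (see Nemirovski and Yudin 1983). Suppose that $M$ points suffice and that $M<(2r)^{-n}$ for some $r\in(4\sqrt\eta,1/2]$. By comparison of volumes, some $q$ with $\|q\|\le1/2$ is at distance greater than $r$ from all these points. Take $g_i\equiv-1$ and the two objectives

$$f_1(y)=\tfrac12\|y-2q\|^2,\qquad f_2(y)=f_1(y)-\frac{[(r^2-\|y-q\|^2)^+]^2}{8r^2}.$$

The subtracted term is of class $C^1$. Inside the ball $\|y-q\|<r$, its Hessian has eigenvalues in $[-1/2,1]$. Both objectives are thus convex with $2$-Lipschitz gradients. Their minimizers equal $2q$ or lie in the closure of that ball, so they have norm at most $1$.

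The two problems agree near the $M$ points. For $f_1$, the minimum defining $e(0)$ is attained at $q$. The two values of $e(0)$ therefore differ by at least $r^2/8>2\eta$, a contradiction. Letting $r$ decrease to $4\sqrt\eta$ gives the result. ∎

Propositions 4 and 5 concern points chosen before the data are examined. They assert nothing about points chosen adaptively.

## 4 A convex and differentiable exact penalty function

For $K>0$, let $P_K=f+K\|g^+\|$ be the exterior penalty function, and define

$$Q_K(x)=\min_{t\in\mathbb R^n}\big\{\bar f(x,t)+K\,N(\bar g(x,t),\varepsilon(t))\big\}.\tag{27}$$

This definition does not involve $\tilde x$. The expression in braces is jointly convex. It is coercive in $t$, because $\bar f$ has an affine minorant. Hence $Q_K$ is finite and convex. For an optimal $t$, relations (6) and (8) give

$$P_K(x+t/n)+K\varepsilon(t)\le Q_K(x)\le P_K(x).$$

The two functions thus have the same infimum, and every minimizer of $P_K$ minimizes $Q_K$. At a minimizer $x$ of $Q_K$, the left inequality forces $t=0$, so $x$ minimizes $P_K$.

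The proof of Proposition 2(i) applies with $g$ in place of $c$ and $s=0$. The touching majorant is now $\frac1n\sum_kf(y+A_kd)+KU(d)$, where $d=y-x$. We obtain:

**Proposition 6.** *For every $K>0$, and without A1 or A2, the function $Q_K$ is finite and convex and has the same infimum and minimizers as $P_K$. It is continuously differentiable if the data are.*

Under A1 and A2, Turgeman and Guessab (2001, Proposition 3) proved that $\min P_K=\mu^*$ for

$$K\ge K_0=\frac{f(\tilde x)-\mu^*}{-\hat g(\tilde x)}.$$

Since $P_K=P_{K_0}+(K-K_0)\|g^+\|$, the minimizers are feasible when $K>K_0$. For such $K$, the convex function $Q_K$ has both the minimum value $\mu^*$ and the set of minimizers $S$. Any lower bound on $\mu^*$ yields such a coefficient.

## 5 Application to yield design

In the static method as described by Turgeman and Guessab (2001), elimination of the equilibrium equations leaves a problem (1) with a linear objective $f(x)=-l\cdot x$. The vector $x$ parametrizes the statically admissible stress fields, and $\lambda^*=-\mu^*$ is the discrete extreme load, assumed attained. For a von Mises material in plane strain, the constraints read

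$$g_i(x)=\|C_ix\|^2-4\le0,$$

where $C_i$ is a matrix with two rows. The zero stress field satisfies A2, and $c_i=\|C_ix\|^2/4-1$.

Propositions 1 and 2 apply with $L_0=0$ and $L_i=\|C_i\|^2/2$. The extreme load is therefore given by unconstrained convex problems with Lipschitz gradients:

$$\lambda^*=-\min V=\exp(-\min W)-1.\tag{28}$$

By (17), every value $-V(x)$ is a lower bound on $\lambda^*$, certified by an admissible stress field $z$. The scalar problems in (23) have explicit solutions, which give

$$E(x,p)=p\cdot c(x)-\frac1{2n}\sum_{k=1}^n\frac{\Big(\frac12\sum_{i\ge1}p_i\,C_ix\cdot C_ie_k-p_0l_k\Big)^2}{\nu(p)+\frac12\sum_{i\ge1}p_i\|C_ie_k\|^2}.\tag{29}$$

To evaluate $W$, only the concave maximization in (24) remains.

Freedom from linear independence is relevant here. The bar with cuts treated by Turgeman and Guessab has 1214 variables and 5184 elements of constant stress. The active gradients are necessarily dependent whenever more than 1214 elements are at yield. For that bar, $\hat g(0)=-4$ and $\lambda^*<2$, so $K_0<0.5$. The coefficient $0.5$ used by those authors therefore also makes the convex differentiable function $Q_{0.5}$ exact. No numerical experiment is reported here.

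## 6 Conclusions

When a convex program is solvable and a Slater point is known, its inequality constraints can be eliminated without a penalty coefficient and without losing convexity. Continuous differentiability of the data, and Lipschitz continuity of their gradients, pass to the unconstrained problem even if the multipliers are not unique. The function $V$ retains the optimal value and the function $W$ retains the solution set. Given a lower bound on $\mu^*$, the function $Q_K$ retains both.

The price is a separable subproblem at each evaluation. By Proposition 4, no formula based on finitely many prescribed, continuously moving points has the properties of $W$. It remains open whether the factor $n$ in Proposition 2 can be removed with the same information, and whether these functions are competitive in computation.
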